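# The Worst-Case Mean Rate of Robbins–Monro Procedures with Mixingale Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the Robbins–Monro procedure in a Hilbert space, with steps $1/n$ and additive errors forming an adapted $L_2$-mixingale with coefficients $O(m^{-a})$, $1/2<a<1$. Suppose the mapping $M$ is sufficiently dissipative, grows at most linearly, and is Hölder of order $\gamma\in(0,1)$ at its root. We show that the mean squared error is $O(n^{-q})$ with
$$q=\min\Big\{1,\ \frac{2a}{1+a(1-\gamma)}\Big\},$$
and that this order is attained in every dimension greater than one. The upper bound extends to projected and boundedly truncated procedures under a Liapunov condition. For $M$ only uniformly continuous on bounded sets, the best exponent is $2a/(1+a)$, where Chen and White (2002) obtained $a$. In dimension four, with a suitable $M$ and starting point, the slow rates occur even for stationary Gaussian errors with summable covariances, and averaging the iterates does not improve them.

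## I. INTRODUCTION

Let $M$ map a real separable Hilbert space $H$ into itself and have root $\theta_o$. When $M$ is measured with additive errors $U_n$, the Robbins–Monro (1951) procedure (RM) estimates $\theta_o$ by
$$\theta_{n+1}=\theta_n+n^{-1}[M(\theta_n)+U_n],\qquad n=1,2,\dots$$
If $M$ has a sufficiently stable derivative at $\theta_o$, the iterates inherit the limit behavior of the partial sums of the errors (Berger (1986), Walk (1988)). Short-memory errors then give a root-$n$ estimator.

Chen and White (2002), henceforth CW, also study rates without differentiability. Their Section V assumes that $M$ is uniformly continuous on bounded sets and that a Liapunov functional satisfies $(V',M)\le-cV$. For $c>1$, their Theorem 5.3 gives $E[V(\theta_n)]=O(1/n)$ for mixingale errors of size $-1$, extending Yin and Zhu (1990). For size $-a$ with $1/2\le a<1$ it gives only $O(n^{-a})$. Partial sums of such errors are still of order $\sqrt n$, so one might expect a better proof to restore $O(1/n)$.

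Later rate results for dependent errors that we know of use more structure. Duchi et al. (2012) and Fort, Juditsky and Liang (2026) assume convexity. Godichon-Baggioni, Werge and Wintenberger (2023) assume a Lipschitz bound at the root. Chandak et al. (2026) treat long memory for strongly monotone Lipschitz mappings. None of these determines the rate in CW's setting.

We show that CW's exponent can be raised to $2a/(1+a)$ and no further. At size $-1/2$, for example, the answer is $2/3$. For $\gamma$-Hölder mappings, the rate $1/n$ is guaranteed exactly when $a(1+\gamma)\ge1$. This boundary connects the two classical mixingale sizes, $-1$ and $-1/2$.

Section II gives the upper bounds. The method is a finite-horizon form of Gordin's (1969) martingale approximation and of Kushner's (1984) perturbed Liapunov functional, which CW also use. Section III gives a matching example in the plane. Section IV attains the same rate with stationary Gaussian errors of short memory. There $M$ converts correlation into drift, an idea familiar from ratchets in physics (Magnasco (1993)). To our knowledge, the exponent and both examples are new. Section V summarizes, and the proofs are in a Mathematical Appendix.

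## II. UPPER BOUNDS

Let $\{\mathcal F^n;\,n\in\mathbb Z\}$ be a filtration, and write $E_n=E[\,\cdot\mid\mathcal F^n]$ and $\|X\|_p=(E\|X\|^p)^{1/p}$. Let $M$ be Borel measurable. Let $P_n$ be the orthogonal projections onto closed subspaces $H_1\subset H_2\subset\cdots$. The projected procedure (RMP) starts from an $\mathcal F^0$-measurable $\theta_1\in H_1$ and sets
$$\theta_{n+1}=\theta_n+n^{-1}P_n[M(\theta_n)+U_n].$$
The choice $P_n=I$ gives RM.

CW's bounded truncated version (BTRMP) uses radii $0<B<B_1<B_2<\cdots\le\bar B<\infty$. After $i-1$ truncations, a proposed value of $\theta_{n+1}$ with norm above $B_i$ is rejected. It is replaced by an $\mathcal F^n$-measurable point of $H_n$ with norm below $B$.

**ASSUMPTION A.1:** $U_n$ is $\mathcal F^n$-measurable, and for some $a\in(1/2,1)$ and $\Delta<\infty$,
$$\|E_{n-m}U_n\|_2\le\Delta(1+m)^{-a},\qquad n\ge1,\ m\ge0.$$

**ASSUMPTION A.2:** $V:H\to[0,\infty)$ has a Lipschitz gradient, and $E[V(\theta_1)]<\infty$. For some $c,K>0$, all large $n$ and all $\theta\in H_n$,
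$$(V'(\theta),P_nM(\theta))\le-cV(\theta)+K/n.$$

**ASSUMPTION A.3:** For some $\gamma\in[0,1)$, $\ \|M(\theta)\|^2\le K[V(\theta)^\gamma+V(\theta)]$, where $V^0\equiv1$.

When $V=\|\theta-\theta_o\|^2$, Assumption A.3 says that $M$ is $\gamma$-Hölder at the root and grows at most linearly. From now on,
$$q=\min\Big\{1,\ \frac{2a}{1+a(1-\gamma)}\Big\}.$$

**THEOREM 2.1:** (i) Given RMP and A.1–A.3 with $c>q$, we have $E[V(\theta_n)]=O(n^{-q})$.

(ii) The same holds for BTRMP if $\sup_{\|\theta\|\le B}V<\inf_{\|\theta\|\ge B_1}V$. In this case A.3 and the Lipschitz condition on $V'$ are needed only on bounded sets.

In (ii), A.3 with $\gamma=0$ is automatic when $M$ is uniformly continuous on bounded sets. CW's proofs also use a nonrandom bound on the iterates, a locally bounded $V''$, and a separation of the levels of $V$ as in (ii). In that setting the theorem replaces their exponent $a$ by $2a/(1+a)$.

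Two cases suffer no loss at all.

**PROPOSITION 2.2:** Given RMP and A.1–A.3 with $\gamma=0$ and $c>1$, we have $E[V(\theta_n)]=O(1/n)$ under either of the following conditions:

(i) $(\theta-\theta',M(\theta)-M(\theta'))\le K\|\theta-\theta'\|^2$ for all $\theta,\theta'$.

(ii) $H=\mathbb R$, $P_n=I$, $V(\theta)=\theta^2$ and $2\theta M(\theta)\le-c\theta^2$.

Condition (i) covers Lipschitz mappings and negative subgradients of convex functions. A slow example must violate it and must have at least two dimensions.

## III. A MATCHING LOWER BOUND

In the examples $\theta_o=0$. Let $\mathcal M(\gamma,\mu)$ be the class of mappings that are $\gamma$-Hölder on bounded sets and satisfy, for some $C$,
$$(\theta,M(\theta))=-\mu\|\theta\|^2,\qquad\|M(\theta)\|\le C(\|\theta\|^\gamma+\|\theta\|).$$
Such mappings satisfy A.2 and A.3 with $V=\|\theta\|^2$ and $c=2\mu$, for any projections and any square integrable start.

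**THEOREM 3.1:** Let $a\in(1/2,1)$ and $\gamma\in(0,1)$ satisfy $a(1+\gamma)<1$, and let $\mu>0$. There exist $M\in\mathcal M(\gamma,\mu)$ on $\mathbb R^2$, bounded errors satisfying A.1, and a nonrandom $n_o$ such that RM started at zero has
$$\theta_n=0\quad(n<n_o),\qquad\|\theta_n\|^2=n^{-q}\quad(n\ge n_o).$$
The integer $n_o$ can be taken arbitrarily large.

The exponent has a simple explanation. At distance $r$ from the root, $M$ can carry the iterate to the opposite side in about $m=nr^{1-\gamma}$ steps. If such half-turns occur at random, the outward direction cannot be forecast much more than $m$ steps ahead. Assumption A.1 therefore permits an outward error of size $m^{-a}$. This balances the restoring force when $m^{-a}\asymp r$, that is, when $r^2\asymp n^{-q}$.

The example extends to any larger $H$ by setting $M(\theta)=-\mu\theta$ on the orthogonal complement of the plane. If some $H_n$ contains the plane and $n_o$ is large, projection and truncation have no effect. When $a(1+\gamma)\ge1$, the order $1/n$ is attained by a linear $M$ with independent errors.

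A mixingale has size $-a_o$, where $1/2\le a_o<1$, when its coefficients are $O(m^{-a})$ for some $a>a_o$. Taking $a$ near $a_o$ and $\gamma$ near zero gives the following.

**COROLLARY 3.2:** Consider BTRMP as in Theorem 2.1(ii), with $c\ge1$ and $M$ uniformly continuous on bounded sets. Let the errors be an adapted $L_2$-mixingale of size $-a_o$, $1/2\le a_o<1$, with bounded mixingale constants. Then $E[V(\theta_n)]=O(n^{-2a_o/(1+a_o)})$. If $\dim H\ge2$, no larger exponent is valid throughout this class, however large $c$ is.

In particular, the size $-1$ in CW's Theorem 5.3(i) cannot be replaced by any size $-a_o$ with $a_o<1$.

## IV. STATIONARY GAUSSIAN ERRORS

The errors in Theorem 3.1 are heterogeneous and built for the purpose. We now fix a standard error process first and construct $M$ afterwards.

**ASSUMPTION B.1:** $u_n=\sum_{j\ge0}b_j\xi_{n-j}$, where the $\xi_n$ are i.i.d. $N(0,1)$ and

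(1) $b_j>0$ and $b_j\asymp(1+j)^{-a-1/2}$ for some $a\in(1/2,1)$;

(2) $\sum_jb_je^{ijt}\ne0$ for all real $t$.

An example is $b_j=(1+j)^{-a-1/2}$. Here (2) holds because $(1-e^{it})\sum_jb_je^{ijt}=\sum_{j\ge1}(b_{j-1}-b_j)(1-e^{ijt})$ has positive real part when $e^{it}\ne1$.

Under B.1 the errors satisfy A.1 and have summable covariances. Their spectral density is continuous and positive, and they obey the usual functional central limit theorem.

**THEOREM 4.1:** Suppose B.1 holds, $\gamma\in(0,1)$, $a(1+\gamma)<1$, and $\mu>1/2$ is not an integer. There exist $M\in\mathcal M(\gamma,\mu)$ on $\mathbb R^4$ and $\eta>0$ with the following property. For each $\epsilon\in(0,1)$ there is a nonrandom $\theta_1$ such that, with probability at least $1-\epsilon$, RM with errors $U_n=(0,0,0,u_n)$ satisfies
$$\theta_n\to0,\qquad\|\theta_n\|^2\ge\eta n^{-q}\ \text{ for all }n,\qquad\liminf_n\ n^q\Big\|\frac1n\sum_{j\le n}\theta_j\Big\|^2>0.$$
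Consequently $E\|\theta_n\|^2\asymp n^{-q}$, where $q<1$.

With independent Gaussian errors of the same long-run variance, the same $M$ gives $O(1/n)$; apply Theorem 2.1 with $a$ near one. Thus two error processes with the same Brownian limit can produce different polynomial rates. It also follows that the differentiability assumed in CW's central limit theorem and law of the iterated logarithm cannot be replaced by dissipativity and Hölder continuity of these orders. Even tightness of $\sqrt n\,\theta_n$ fails.

In the construction, two coordinates form a clock. In each cycle of the clock, a third coordinate records a sum of recent errors, amplifies its sign, and is then reset. The errors are positively correlated, so on average they push the amplified coordinate further outward. The fourth coordinate stores the resulting gain in $\|\theta\|^2$ and keeps the clock running.

## V. SUMMARY

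For steps $1/n$, additive errors satisfying A.1, and a sufficiently large drift constant, we have shown the following.

(1) Over $\gamma$-Hölder mappings in two or more dimensions, the worst mean squared error has order $n^{-q}$.

(2) In CW's boundedly truncated setting, the best exponent under uniform continuity is $2a/(1+a)$.

(3) The rate is $1/n$ in one dimension, and also under a one-sided Lipschitz condition.

(4) In four dimensions, stationary Gaussian errors of short memory attain the worst rate.

The Gaussian example has errors of rank one and a chosen starting point. We do not know whether it can be carried out in two or three dimensions. We have not treated unbounded truncation radii or $\theta$-dependent errors.

## VI. MATHEMATICAL APPENDIX

Put $\rho=q/2$. Constants $C$ may change from line to line. A nonnegative $V$ with Lipschitz gradient satisfies $\|V'\|^2\le CV$, so $V^{1/2}$ is Lipschitz. By induction, $V_n\equiv E[V(\theta_n)]$ is finite.

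The first lemma is a form of McLeish's (1975) inequality.

**LEMMA A.1:** Under A.1, for nonrandom bounded operators $A_j$,
$$E\max_{s\le l\le t}\Big\|\sum_{j=s}^lA_jU_j\Big\|^2\le C\sum_{j=s}^t\|A_j\|^2.$$

**PROOF:** Put $U_{j,l}=(E_{j-l}-E_{j-l-1})U_j$. Then $U_j=\sum_{l\ge0}U_{j,l}$ and $\sum_{l\ge m}\|U_{j,l}\|_2^2\le\Delta^2(1+m)^{-2a}$. Apply Doob's inequality for each $l$, and then Cauchy–Schwarz on each range $2^i\le l+1<2^{i+1}$. The $L_2$-norm of the maximum is at most $2\Delta(\sum_j\|A_j\|^2)^{1/2}\sum_i2^{i(1/2-a)}$. ∎

**PROOF OF THEOREM 2.1:** (i) For large $s$ put
$$r=s^{-\rho},\qquad m=\lceil sr^{1-\gamma}\rceil,\qquad t=s+m,\qquad h=m/s.$$
Then $h\sim r^{1-\gamma}\to0$, and the definition of $q$ gives
$$m^{-a}\le r,\qquad 1/s\le r^2\le h^2.\tag{a.1}$$
Let $f_j=P_jM(\theta_j)$, $F=h\max_{s\le j<t}\|f_j\|_2$ and $W_j=\sum_{i=s}^{j-1}P_iU_i/i$. By Lemma A.1,
$$E\max_{s\le j\le t}\|W_j\|^2\le Ch/s\le Chr^2.\tag{a.2}$$

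Put $\bar V=\max_{s\le j\le t}V_j$. Assumption A.3 and Jensen's inequality give $F\le Cr^{1-\gamma}\bar V^{\gamma/2}+Ch\bar V^{1/2}$. Also $|V_j^{1/2}-V_s^{1/2}|\le C\|\theta_j-\theta_s\|_2\le C(F+r)$. Since $\gamma<1$ and $h\to0$, Young's inequality lets us absorb $\bar V$. For each $\epsilon>0$ and all large $s$,
$$F+\max_{s\le j\le t}|V_j^{1/2}-V_s^{1/2}|\le\epsilon V_s^{1/2}+C_\epsilon r.\tag{a.3}$$

Now add to $\theta_j$ the forecast of the errors remaining in the block:
$$R_j=E_{j-1}W_t-W_j,\qquad x_j=\theta_j+R_j,\qquad D_j=(E_j-E_{j-1})W_t.$$
Then $x_j$ is $\mathcal F^{j-1}$-measurable, $x_t=\theta_t$, and $x_{j+1}=x_j+f_j/j+D_j$. By A.1, (a.1) and (a.2),
$$\|R_j\|_2\le Cm^{1-a}/s\le Chr,\qquad\sum_{j=s}^{t-1}\|D_j\|_2^2\le Chr^2.$$
Since $E_{j-1}D_j=0$, Taylor's inequality and A.2 give
$$EV(x_{j+1})\le EV(x_j)-\frac cjV_j+C\Big[\frac{\|R_j\|_2\|f_j\|_2}{j}+\frac{1+\|f_j\|_2^2}{j^2}+\|D_j\|_2^2\Big].$$
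Moreover $EV(x_s)\le V_s+ChrV_s^{1/2}+Ch^2r^2$. Summing and using (a.1),
$$V_t\le V_s-c\sum_{j=s}^{t-1}V_j/j+Ch\,[\,rV_s^{1/2}+rF+F^2+r^2\,].$$
Fix $c'\in(q,c)$ and take $\epsilon$ small in (a.3). For large $s$,
$$V_t\le(1-c'h)V_s+Chr^2.\tag{a.4}$$
Since $t^q\le s^q(1+qh)$, we obtain $t^qV_t\le[1-(c'-q)h]s^qV_s+Ch$. Hence $s^qV_s$ is bounded along the endpoints of consecutive blocks, and (a.3) covers the indices between them.

(ii) Multiply $V$ by a smooth cutoff in $\|\theta\|^2$ that equals one on $\|\theta\|\le\bar B+2$. We may then assume that $V$ is bounded and that $V$ and $V'$ are globally Lipschitz.

Let $\tau$ be the first $j\in[s,t)$ at which the proposal for $\theta_{j+1}$ is rejected, with $\tau=t$ if there is none. Define
$$\tilde\theta_s=\theta_s,\qquad\tilde\theta_{j+1}=\tilde\theta_j+(f_j+P_jU_j)/j,\qquad f_j=1(j\le\tau)P_jM(\theta_j).$$
Then $\tilde\theta_j=\theta_j$ for $j\le\tau$, and
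$$(V'(\tilde\theta_j),f_j)\le-cV(\tilde\theta_j)+K/j+C\,1(\tau<t).$$
The argument of (i) gives (a.3) for $\tilde\theta$, and it gives (a.4) with an extra term $ChP(\tau<t)$.

Let $2d>0$ be the gap between the two levels of $V$ in the hypothesis. Let $\mathcal E=\{\max_j\|W_j\|\le\eta\}$ for a small fixed $\eta$. On $\mathcal E\cap\{\tau<j\}$, the point $\tilde\theta_j$ is within $2\eta$ of the first rejected proposal, whose norm lies in $[B_1,\bar B+1]$. The point $\theta_j$ is within $2\eta+Ch$ of the latest restarting point. Hence $V(\theta_j)\le V(\tilde\theta_j)-d$ on this event.

By (a.2), $P(\mathcal E^c)\le Chr^2$. Therefore
$$V_j\le EV(\tilde\theta_j)-dP(\tau<j)+Chr^2,\qquad s\le j\le t.$$
For large $s$ the negative term cancels the extra term. So (a.4) holds, and $V_j\le C(V_s+r^2)$ within the block. The conclusion follows as before. ∎

**PROOF OF PROPOSITION 2.2:** (i) By Theorem 2.1, $V_n$ is bounded. For $i\le n\le2i$, let $\theta_n^i$ be the result of running RMP from $\theta_i$ with $U_i,U_{i+1},\dots$ replaced by zero. It is $\mathcal F^{i-1}$-measurable. Gronwall's inequality applied to $V^{1/2}$ gives $\|M(\theta_n^i)\|_2\le C$. Thus $d_{i,n}=\|\theta_n-\theta_n^i\|_2$ satisfies
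$$d_{i,n+1}^2\le(1+2K/n)d_{i,n}^2+2n^{-1}E(\theta_n-\theta_n^i,P_nU_n)+Cn^{-2}.\tag{a.5}$$

We prove by induction on $n$ that, for a large constant $A$, $d_{i,n}\le A(n-i)^{1/2}/n$ for all $i\in[n/2,n]$. Suppose this holds up to time $n$. Let $\Phi:H\to H$ be Lipschitz. As in stochastic sewing (Lê (2020)), decompose dyadically, with $i_l=\max(i,n+1-2^l)$:
$$\Phi(\theta_n)-\Phi(\theta_n^i)=\sum_{l\ge0}[\Phi(\theta_n^{i_l})-\Phi(\theta_n^{i_{l+1}})].$$
The $l$-th term is $\mathcal F^{n-2^l}$-measurable and has $L_2$-norm at most $CA2^{l/2}/n$. Since $a>1/2$,
$$|E(\Phi(\theta_n)-\Phi(\theta_n^i),P_nU_n)|\le CA/n.\tag{a.6}$$
Take $\Phi$ to be the identity and iterate (a.5). This gives $d_{i,n+1}^2\le C(A+1)(n+1-i)/(n+1)^2$, with $C$ independent of $A$. The induction closes if $A^2\ge C(A+1)$.

Now use (a.6) with $\Phi=V'$ and $i=\lceil n/2\rceil$:
$$E(V'(\theta_n),P_nU_n)\le C/n+C(V_n^{1/2}+n^{-1/2})n^{-a}\le\epsilon V_n+C_\epsilon/n.$$
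Hence $V_{n+1}\le[1-(c-\epsilon)/n]V_n+C/n^2$. With $c-\epsilon>1$, this gives $V_n=O(1/n)$.

(ii) Put $\mu=c/2$ and $g_n=\prod_{j=n_o}^{n-1}(1-\mu/j)^{-1}\asymp n^\mu$, with $n_o$ large. If $\theta_j>0$, then $g_{j+1}\theta_{j+1}\le g_j\theta_j+g_{j+1}U_j/j$. If $\theta_j\le0$, linear growth gives $\theta_{j+1}\le(C+U_j)/j$. Summing from the last nonpositive value, or from $n_o$ if there is none,
$$g_n\theta_n^+\le|\theta_{n_o}|+C\max_{n_o\le j<n}\frac{g_{j+1}}j+2\max_{l<n}\Big|\sum_{j=n_o}^l\frac{g_{j+1}U_j}j\Big|.$$
By Lemma A.1 the right side has $L_2$-norm $O(n^{\mu-1/2})$. The negative part is treated in the same way. ∎

Both examples use the following function. From here on $0<\gamma<1$ and $a(1+\gamma)<1$, so that
$$\rho<1/2,\qquad a[1-\rho(1-\gamma)]=\rho.\tag{a.7}$$
Put $\kappa=(3-\gamma)/2$ and $\lambda(r)=r^{-\kappa(1-\gamma)}$. Define $\phi(0,y)=0$ and, for $r>0$,
$$\phi(r,y)=\operatorname{sgn}(y)\min\{r^\gamma,\ |y|^\gamma,\ \lambda(r)|y|\}.$$
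As a function of $y$, it is odd, nondecreasing, $\lambda(r)$-Lipschitz, and concave on $[0,\infty)$. It equals $\lambda(r)y$ when $|y|\le r^\kappa\le1$. If $r\asymp n^{-\rho}$, then $\lambda(r)=o(n)$.

The function $y\max(|y|,d)^{\gamma-1}$ is homogeneous of degree $\gamma$ in $(d,y)$ and Lipschitz on the unit half-circle $d\ge0$, so it is $\gamma$-Hölder. Substituting $d=r^\kappa$ and clipping at $\pm r^\gamma$ shows that $\phi$ is $\gamma$-Hölder on bounded sets.

We also use a product rule. Let $p$ be a subvector of $\theta$, and let $\Pi(p)$ be homogeneous of degree zero and Lipschitz on the unit sphere. If $\Phi$ is $\gamma$-Hölder and $\|\Phi(\theta)\|\le C\|p\|^\gamma$, then $\Pi(p)\Phi(\theta)$ is $\gamma$-Hölder. This follows from $\|\Pi(p)-\Pi(p')\|\le C\min(1,\|p-p'\|/\|p\|)$.

**LEMMA A.2:** Suppose $j^\rho r_j$ has a positive finite limit. Put $r=r_s$, and fix $0<\epsilon\le8$ and $L>0$. Let $p_j$ be a monotone sequence on a subinterval of $[s,2s]$, with $|p_{j+1}-p_j|\ge L\phi(r_j,p_j)/j$ whenever $p_j\in[s^{-2},\epsilon r]$. As $s\to\infty$, the number of $j$ with $p_j\in[s^{-2},\epsilon r]$ is at most
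$$[C_\gamma\epsilon^{1-\gamma}/L+o(1)]\,sr^{1-\gamma},$$
where $C_\gamma$ depends only on $\gamma$.

**PROOF:** For large $s$ we have $r_j/r\in[1/2,2]$. If $p\in[l/2,l]$ and $l\le8r$, then $\phi(r_j,p)\ge C^{-1}\min(l^\gamma,\lambda(r)l)$. So at most $1+Cs[l^{1-\gamma}+1/\lambda(r)]/L$ of the indices counted have $p_j\in[l/2,l]$. Sum over the $O(\log s)$ values $l=2^{-i}\epsilon r\ge s^{-2}$. The remainder is negligible because $sr^{1-\gamma}$ and $\lambda(r)r^{1-\gamma}$ grow as positive powers of $s$. ∎

**PROOF OF THEOREM 3.1:** Identify $\mathbb R^2$ with $\mathbb C$. Set $M(0)=0$ and
$$M(\theta)=-\mu\theta+i\frac{\theta}{|\theta|}\,\big|\phi(|\theta|,\operatorname{Im}\theta)\big|.$$
This mapping is odd, and by the product rule it belongs to $\mathcal M(\gamma,\mu)$.

Let $r_j=j^{-\rho}$. A half-turn beginning at a large time $s$ is defined by $\alpha_s=0$ and
$$\alpha_{j+1}=\min\{\pi,\ \alpha_j+(1+\beta_j)/j\},\qquad\beta_j=\phi(r_j,r_j\sin\alpha_j)/r_j.$$
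Since $\beta_j\le\lambda(r_j)\sin\alpha_j\le j(\pi-\alpha_j)$,
$$\beta_j\le j(\alpha_{j+1}-\alpha_j)\le\beta_j+1.\tag{a.8}$$
Apply Lemma A.2 with $L=1/4$ and $\epsilon=2$, first to $r_s\alpha_j$ while $\alpha_j\le\pi/2$, and then to $r_s(\pi-\alpha_j)$. Each of the two end intervals, of length $s^{-2}$, is crossed in one step. Thus there is a constant $L_o$ such that, for all large $s$, the angle reaches $\pi$ within $L_osr_s^{1-\gamma}$ steps.

Put $s_0=n_o$ and $s_{k+1}=s_k+\lceil L_os_kr_{s_k}^{1-\gamma}\rceil$. Let $\xi_0,\xi_1,\dots$ be independent symmetric signs. Set $X_j=0$ for $j<n_o$. For $s_k\le j\le s_{k+1}$, using the half-turn that begins at $s_k$, set
$$X_j=\begin{cases}\xi_kr_j&\text{if }\xi_{k+1}=\xi_k,\\ \xi_kr_je^{i\alpha_j}&\text{if }\xi_{k+1}=-\xi_k.\end{cases}$$
These definitions agree at the endpoints. Define the errors, as functions of the signs alone, by
$$U_j=j(X_{j+1}-X_j)-M(X_j).$$
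Then RM gives $\theta_j=X_j$, and it remains to check A.1.

For $j\ge n_o$ we have $|U_j|\le Cr_j$. This is immediate when there is no turn. During a turn, $M(X_j)=(-\mu+i\beta_j)X_j$, while (a.8) and $\beta_j^2\le r_j^{-2}\le j$ give $j(X_{j+1}-X_j)=[i\beta_j+O(1)]X_j$.

Use the natural filtration of the errors, trivial at times $\le0$. For $s_k\le j<s_{k+1}$, the error $U_j$ is an odd function of $(\xi_k,\xi_{k+1})$. If $k\ge2$, this pair is independent of $\mathcal F^l$ for $l<s_{k-1}$. Hence $E_{j-m}U_j=0$ unless $m\le Cjr_j^{1-\gamma}$. In that range, (a.7) gives $\|E_{j-m}U_j\|_2\le Cr_j\le C(1+m)^{-a}$. The finitely many earlier errors are bounded and centered, so they affect only $\Delta$. ∎

The proof of Theorem 4.1 uses a standard consequence of the Wiener chaos expansion (see Janson (1997) for the expansion).

**LEMMA A.3:** Under B.1, let $X_k$ be centered, square integrable functions of disjoint finite blocks of $\{u_j\}$. Then $E(\sum_kX_k)^2\le C\sum_kEX_k^2$ for every finite sum.

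**PROOF:** For closed subspaces with projections $\Pi_k$, the inequality $\|\sum x_k\|^2\le C\sum\|x_k\|^2$ for $x_k$ in the $k$-th subspace is equivalent to $\sum\Pi_k\le CI$. It holds for the linear spans of the blocks, because the spectral density is bounded above and away from zero. On the chaos of order $d\ge1$, conditioning on block $k$ acts as $\Pi_k^{\otimes d}$. Finally, $\sum_k\Pi_k^{\otimes d}\le\sum_k\Pi_k\otimes I\le CI$. ∎

**PROOF OF THEOREM 4.1:** We construct $M$ for errors $\sigma u_n$, with $\sigma\ge1$ chosen at the end. This suffices, because $\theta_n/\sigma$ is the RM sequence for errors $u_n$ and the mapping $M(\sigma\,\cdot)/\sigma\in\mathcal M(\gamma,\mu)$.

*Step 1: The mapping.* Write $\theta=(x,v)$ and $v=(z,y)\in\mathbb C\times\mathbb R$. Put $\Lambda=\max(8,28C_\gamma)$. Let $g$ have period 8, be linear between integers, and take the values
$$-\Lambda,\ -\Lambda,\ 0,\ 0,\ 1,\ 1,\ 1,\ -\Lambda\qquad\text{at }0,1,\dots,7.$$
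Put $\chi(r,y)=\operatorname{sgn}(y)(|y|-7r)^+$ and $\omega(t)=\min\{1,(2-t)^+\}$. Define
$$F(v)=\Big(-\rho z+\tfrac{\pi}{4}iz|z|^{\gamma-1},\ \ g\big(\tfrac4\pi\arg z\big)\phi(|z|,y)-\chi(|z|,y)\Big),\qquad G(v)=F(v)+\mu v,$$
$$M(\theta)=-\mu\theta+\omega(\|v\|/|x|)\,\big(-(v,G(v))/x,\ G(v)\big).$$
Terms that are undefined at $z=0$ or $x=0$ are set to zero. The second term of $M$ is orthogonal to $\theta$, and the product rule gives $M\in\mathcal M(\gamma,\mu)$.

Where $|x|\ge\|v\|$, the $v$-component of $M$ equals $F(v)$. We therefore first study the auxiliary recursion
$$v_{n+1}=v_n+n^{-1}[F(v_n)+(0,\sigma u_n)],\qquad v_1=(1,0).$$

*Step 2: The clock.* The sequence $z_n$ is nonrandom, and $r_n=|z_n|$ satisfies
$$r_{n+1}^2=r_n^2\big[(1-\rho/n)^2+(\pi/4)^2n^{-2}r_n^{2\gamma-2}\big].$$
Thus $r_n\ge C^{-1}n^{-\rho}$. The second term in brackets is then summable, so $n^\rho r_n$ has a positive finite limit. The accumulated phase $\tau_n=(4/\pi)\arg z_n$ increases, with $\tau_{n+1}-\tau_n\sim r_n^{\gamma-1}/n$. Put $g_j=g(\tau_j)$.

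Block $k$ is the integer interval $[s,t)$ on which $8k\le\tau_j<8k+8$. It splits into stages $I_0,\dots,I_7$ according to the integer part of $\tau_j-8k$. Write
$$r=r_s,\qquad h=r^{1-\gamma},\qquad m=sh,\qquad\delta=\sqrt m/s.$$
As $k\to\infty$, we have $|I_i|\sim m$, $\sum_{j\in I_i}1/j\sim h$, and $r_j\sim r$ uniformly in the block. Also $r^\kappa=r\sqrt h$, and $m^{-a}\asymp r$ by (a.7). Only large $k$ are considered below.

Define the oscillation of the errors in the block,
$$w=\sigma\max_{s\le i\le l\le t}\Big|\sum_{j=i}^{l-1}u_j/j\Big|.$$
Lemma A.1 gives $\|w\|_2\le C\sigma\delta$. Gaussian tails and a union bound give $\|w\|_4\le C\sigma\delta\log s$. With Borel–Cantelli and $\delta/r^\kappa\asymp s^{\rho-1/2}$, they also give, almost surely for all large $k$,
$$w\le\delta\log s\le r^\kappa/16,\qquad\max_{s\le j<t}|u_j|\le\log s.\tag{a.9}$$

*Step 3: Resetting.* We show that almost surely, for all large $k$,
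$$|y_s|\le r^\kappa/3,\qquad\max_{s\le j\le t}|y_j|\le6r.\tag{a.10}$$

For large $j$ the map $y\mapsto y+[g_j\phi(r_j,y)-\chi(r_j,y)]/j$ is odd and nondecreasing, because $\lambda(r_j)=o(j)$. Outward drift occurs only in $I_3,\dots,I_6$ and totals at most $(4+o(1))r$. Summing increments from the last nonpositive value, or from $i$ if there is none, gives for $s\le i\le l\le t$
$$y_l\le y_i^++w+5r,\qquad\text{and}\qquad y_l\le y_i^++w\ \text{ if }g_j\le0\text{ on }[i,l).\tag{a.11}$$
The same holds for $-y$.

Suppose (a.9) holds and $|y|\le6r$ at the start of $I_7$. We claim $|y_t|\le r^\kappa/4$. If $y_t>r^\kappa/4$, then (a.11) gives $y_j>3r^\kappa/16$ throughout $I_7$. Let $p_j$ be $y_j$ minus the errors accumulated since the start of $I_7$. Then $p_j\in[r^\kappa/8,7r]$ and $y_j\ge p_j/2$, so concavity gives
$$p_j-p_{j+1}\ge\Lambda\phi(r_j,p_j)/(2j).$$
Lemma A.2 yields $|I_7|\le(1/2+o(1))m$, a contradiction. The negative case is symmetric.

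By this claim and (a.11), once $|y_j|\le r_j/2$ at a sufficiently late time, (a.10) holds from the second following block on. Suppose instead that $|y_j|>r_j/2$ for all large $j$. Since $y_j>0$ implies $y_{j+1}\ge-w$, and symmetrically, the sign is eventually constant, say positive. Then $r_j^\gamma/2\le\phi(r_j,y_j)\le r_j^\gamma$, and
$$jy_{j+1}\le(j-1)y_j+7r_j+g_j\phi(r_j,y_j)+\sigma u_j.$$
Over a block, the terms $g_j\phi$ sum to at most $(4-\Lambda+o(1))sr$. The terms $7r_j$ sum to $o(sr)$, and $|\sum\sigma u_j|\le tw=o(sr)$. Hence $(t-1)y_t\le(s-1)y_s-sr$ in every late block, which contradicts positivity. This proves (a.10).

*Step 4: The mean gain in a block.* Within the block define
$$\tilde y_s=0,\qquad\tilde y_{j+1}=\tilde y_j+[g_j\phi(r_j,\tilde y_j)+\sigma u_j]/j.$$
This sequence depends only on the errors in the block, and it satisfies (a.11). We show that, with $c_1>0$ independent of $\sigma$,
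$$E[\tilde y_ju_j]\ge0\ \text{ for all }j,\qquad E[\tilde y_ju_j]\ge c_1r^2\ \text{ for }j\in I_5.\tag{a.12}$$

The update is monotone and all $b_j$ are positive, so $\tilde y_j$ is nondecreasing in each $\xi_i$. Conditioning on the other innovations gives $E[\tilde y_j\xi_i]\ge0$, which proves the first inequality. Put $\zeta=|I_2|^{-1/2}\sum_{i\in I_2}\xi_i$. For $j\in I_5$, keeping only the terms with $i\in I_2$ gives
$$E[\tilde y_ju_j]=\sum_{i\le j}b_{j-i}E[\tilde y_j\xi_i]\ge C^{-1}m^{-a}E[\tilde y_j\zeta].\tag{a.13}$$

Write $u_l=u_l^0+\beta_l\zeta$ with $\beta_l=E[u_l\zeta]\ge0$, so that $u^0$ is independent of $\zeta$. We have $\beta_l=0$ before $I_2$, and
$$\sum_{l\in I_2}\beta_l/l\ge b_0\delta/2,\qquad\sum_{l=s}^{t-1}\beta_l/l\le C\delta.$$
Define $w^0$ as $w$ with $u^0$ in place of $u$. Then $\|w^0\|_2\le C\sigma\delta$. Choose $A$, independent of $\sigma$, such that $\mathcal E=\{w^0\le A\sigma\delta\}$ has probability at least $1/2$. Put $A'=2(4A+1)/b_0$.

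Consider the event $\mathcal E\cap\{\zeta\ge A'\}$. By (a.11), $|\tilde y|\le w^0$ at the start of $I_2$. There is no drift in $I_2$, so at the start of $I_3$
$$\tilde y\ge-2w^0+(4A+1)\sigma\delta\ge2w^0+\delta.$$
From that time on replace $u$ by $u^0$, which can only lower $\tilde y$. Let $p_j$ be the resulting value minus the errors accumulated since the start of $I_3$.

On $I_3\cup I_4\cup I_5$ we have $g_j\ge0$. By induction, $p_j$ is nondecreasing there and $\tilde y_j\ge p_j/2$. On $I_4$, moreover, $p_{j+1}-p_j\ge\phi(r_j,p_j)/(2j)$. Choose $\epsilon_o\in(0,1)$ with $2C_\gamma\epsilon_o^{1-\gamma}\le1/2$. Lemma A.2 shows that $p_j$ exceeds $\epsilon_or$ during $I_4$. Hence $\tilde y_j\ge\epsilon_or/2$ on $I_5$. Symmetrically, $\tilde y_j\le-\epsilon_or/2$ there on the event $\mathcal E\cap\{\zeta\le-A'\}$.

For every fixed $u^0$, the value $\tilde y_j$ is nondecreasing in $\zeta$. Pairing $\zeta$ with $-\zeta$ therefore gives
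$$E[\tilde y_j\zeta]\ge\tfrac12\epsilon_or\,A'P(\zeta\ge A'),\qquad j\in I_5.$$
With (a.13) and $m^{-a}\asymp r$, this proves (a.12).

*Step 5: The accumulated gain.* Since $\mu$ is not an integer, we may define
$$\Gamma_n=\prod_{j<n}(1-\mu/j)^{-2},\qquad\nu_j=2(1-\mu/j)\Gamma_{j+1},\qquad S_n=\sum_{j<n}\nu_jy_ju_j/j.$$
For large $j$, $\nu_j\asymp\Gamma_j\asymp j^{2\mu}$ and $\nu_{j+1}/\nu_j=1+O(1/j)$. We show that, with $c_2>0$ independent of $\sigma$,
$$\liminf_nS_n/n^{2\mu-2\rho}\ge c_2\qquad\text{a.s.}\tag{a.14}$$
The constants $C$ in this step may depend on $\sigma$. They enter only terms that are negligible in the limit.

Put $Q_k=\sum_{j=s}^{t-1}\nu_j\tilde y_ju_j/j$. By (a.12), $EQ_k$ is at least a constant times $\sum_{j=s}^{t-1}j^{2\mu-2\rho-1}$, and the constant is independent of $\sigma$. So the sums of the $EQ_k$ grow as (a.14) requires.

To control the fluctuations, write $\tilde y_j=W_j+D_j$, where $W_j=\sum_{i=s}^{j-1}\sigma u_i/i$. Here $D_s=0$, and $D$ has total variation at most $Cr$. Use summation by parts and the identity
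$$2\sum_{j=s}^{l-1}W_j(W_{j+1}-W_j)=W_l^2-\sum_{j=s}^{l-1}(W_{j+1}-W_j)^2.$$
These bound every partial sum of $Q_k$, in absolute value, by
$$C\nu_s\Big(rw+w^2+\sum_{j=s}^{t-1}u_j^2/j^2\Big).\tag{a.15}$$
Thus $\|Q_k\|_2\le C\nu_sr\delta\log s$. The variables $X_k=(Q_k-EQ_k)/s^{2\mu-2\rho}$ then satisfy $EX_k^2\le Chs^{2\rho-1}\log^2s$, so
$$\sum_kEX_k^2\log^2k\le C\sum_jj^{2\rho-2}\log^4j<\infty.$$
The Rademacher–Menshov theorem remains valid with the inequality of Lemma A.3 in place of orthogonality (Serfling (1970)). Hence $\sum X_k$ converges a.s. Kronecker's lemma shows that the sums of $Q_k-EQ_k$ up to time $n$ are $o(n^{2\mu-2\rho})$. By (a.9) and (a.15), an incomplete last block is also negligible.

It remains to compare $y$ with $\tilde y$. In every late block, (a.10) makes the term $\chi$ vanish. The difference $d_j=y_j-\tilde y_j$ then obeys
$$d_{j+1}=(1+g_j\ell_j/j)d_j,\qquad0\le\ell_j\le\lambda(r_j),$$
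and all the factors are positive. On $I_0$, by (a.9)–(a.11), both sequences lie in the linear range of $\phi$, so $\ell_j=\lambda(r_j)$. The factors on $I_0$ multiply to at most $\exp[-(\Lambda+o(1))\lambda(r)h]$. The factors exceeding one multiply to at most $\exp[(4+o(1))\lambda(r)h]$.

Hence $|d_j|\le|d_s|\le r^\kappa$. The sequence $d_j$ is monotone on each of three intervals, so its total variation is at most $3r^\kappa$. Summation by parts bounds all partial sums of $\nu_jd_ju_j/j$ in the block by
$$C\nu_swr^\kappa\le C\nu_s\,rh\,s^{-1/2}\log s=o(\nu_sr^2h).$$
This is $o(EQ_k)$, and (a.14) follows.

*Step 6: The RM sequence.* By (a.10), almost surely $\|v_n\|^2\le50r_n^2$ for large $n$. Also $\Gamma_nr_n^2\asymp n^{2\mu-2\rho}$, with constants independent of $\sigma$. By (a.14) we can fix $\sigma$ so large that
$$Z=\sup_n\big(2\Gamma_n\|v_n\|^2-\sigma S_n\big)<\infty\qquad\text{a.s.}$$
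Choose $x_1$ with $P(Z\le x_1^2)\ge1-\epsilon$, start RM at $\theta_1=(x_1,v_1)$, and work on this event.

Suppose the $v$-component of $\theta_j$ equals $v_j$ for all $j\le n$. Since $M(\theta)+\mu\theta$ is orthogonal to $\theta$,
$$\|\theta_{j+1}\|^2\ge(1-\mu/j)^2\|\theta_j\|^2+2(1-\mu/j)\sigma y_ju_j/j.$$
Multiplying by $\Gamma_{j+1}$ and summing over $j<n$ gives
$$\Gamma_n\|\theta_n\|^2\ge x_1^2+\sigma S_n\ge2\Gamma_n\|v_n\|^2.$$
Thus $|x_n|\ge\|v_n\|$, and so the $v$-component of $\theta_{n+1}$ equals $v_{n+1}$. By induction,
$$\|\theta_n\|\ge|x_n|\ge r_n\ge C^{-1}n^{-\rho}\qquad\text{for all }n.$$

On the same event, $x_{n+1}=(1-\mu/n)x_n+O(r_n^\gamma/n)$, so $\theta_n\to0$. Since $r_n^\gamma/n=o(r_n)$, the sign of $x_n$ is eventually constant, which gives the bound for the averages. Finally, Theorem 2.1 supplies the matching upper bound on $E\|\theta_n\|^2$. ∎

## REFERENCES

1. Berger, E. (1986): "Asymptotic Behaviour of a Class of Stochastic Approximation Procedures," *Probability Theory and Related Fields*, 71, 517–552.
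2. Chandak, S., A.K. Yadav, A. Özgür and N. Bambos (2026): "Heavy-Tailed and Long-Range Dependent Noise in Stochastic Approximation: A Finite-Time Analysis," arXiv:2603.19648.
3. Chen, X. and H. White (2002): "Asymptotic Properties of Some Projection-based Robbins-Monro Procedures in a Hilbert Space," *Studies in Nonlinear Dynamics & Econometrics*, 6(1), Article 1.
4. Duchi, J.C., A. Agarwal, M. Johansson and M.I. Jordan (2012): "Ergodic Mirror Descent," *SIAM Journal on Optimization*, 22, 1549–1578.
5. Fort, G., A. Juditsky and J. Liang (2026): "Stochastic Mirror Descent under Dependent Observations," arXiv:2610.41251.
6. Godichon-Baggioni, A., N. Werge and O. Wintenberger (2023): "Learning from Time-dependent Streaming Data with Online Stochastic Algorithms," arXiv:2205.12549.
7. Gordin, M.I. (1969): "The Central Limit Theorem for Stationary Processes," *Soviet Mathematics Doklady*, 10, 1174–1176.
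8. Janson, S. (1997): *Gaussian Hilbert Spaces*. Cambridge University Press.
9. Kushner, H.J. (1984): *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.
10. Lê, K. (2020): "A Stochastic Sewing Lemma and Applications," *Electronic Journal of Probability*, 25, paper 38.
11. Magnasco, M.O. (1993): "Forced Thermal Ratchets," *Physical Review Letters*, 71, 1477–1481.
12. McLeish, D.L. (1975): "A Maximal Inequality and Dependent Strong Laws," *Annals of Probability*, 3, 829–839.
13. Robbins, H. and S. Monro (1951): "A Stochastic Approximation Method," *Annals of Mathematical Statistics*, 22, 400–407.
14. Serfling, R.J. (1970): "Convergence Properties of $S_n$ under Moment Restrictions," *Annals of Mathematical Statistics*, 41, 1235–1248.
15. Walk, H. (1988): "Limit Behaviour of Stochastic Approximation Processes," *Statistics and Decisions*, 6, 109–128.
16. Yin, G. and Y.M. Zhu (1990): "On H-Valued Robbins-Monro Processes," *Journal of Multivariate Analysis*, 34, 116–140.
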